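\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,theorem}
\newcommand\qed{\ifhmode\unskip\nobreak\fi\quad\ifmmode\square\else\hbox{$\square$}\fi}
\newcommand\B{\mathcal B}
\newcommand\M{\mathcal M}
\newcommand\eps{\varepsilon}
\newcommand\ls[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand\prf[1]{\medskip\textit{Proof of #1.}}
\theorempreskipamount=\medskipamount \theorempostskipamount=\medskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\normalfont}
 \newtheorem{remark}[theorem]{Remark}
 \newtheorem{definition}{Definition}}

\begin{document}

\begin{center}\bf\Large
Noncommutative \emph{t}-entropy, variational principle,\\
and Shannon--McMillan--Breiman theorem\\
for transfer operators on $C^*$-algebras
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand\abstractname{}
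\begin{abstract}\noindent
Let $A$ be a transfer operator for a unital endomorphism of an arbitrary unital $C^*$-algebra. We prove that the $t$-entropy $\tau(\mu)$ of an invariant state, defined by noncommutative partitions of unity, equals $-D(\mu\Vert\mu\circ A)$, where $D$ is Araki's relative entropy, and that its maximum is the logarithm of the spectral radius of $A$. The main result is a Shannon--McMillan--Breiman theorem. For ergodic $\mu$, elements $0\le g_n\le1$ can converge to $1$ almost uniformly when $\|A^ng_n\|$ is allowed any exponential rate above $\tau(\mu)$, and they must converge to $0$ almost uniformly at any rate below it. If the algebra is separable, then for each rate one sequence serves all ergodic states. No tensor product structure, trace, asymptotic commutativity or finite index is assumed.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} {\itshape $t$-entropy, transfer operator, Araki divergence, sup-sums principle, spectral radius, Shannon--McMillan--Breiman theorem}

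\section*{Introduction}

Antonevich, Bakhtin and Lebedev \cite{ABL} showed that the spectral radius of a transfer operator $A$ on $C(X)$ obeys a variational principle whose entropy term is the $t$-entropy $\tau(\mu)$. Their proof rests on the entropy statistic theorem, an upper bound for $A^n$ on the set of points whose orbits are distributed approximately as $\mu$. This bound is the substitute for the Shannon--McMillan--Breiman theorem in their theory. Bakhtin and Lebedev \cite{BL} later used sup-sums over partitions of unity to obtain
\[
 \tau(\mu)=-\sup_n \tfrac1n D_{\mathit{KL}}(\mu\Vert A^{*n}\mu).
\]
Explicit formulae for particular systems are given in \cite{BK,BL21}.

This theory is commutative, but its objects need not be. Following Exel \cite{Exel}, a transfer operator for an endomorphism $\alpha$ of a $C^*$-algebra $\B$ is a positive linear map with $A(\alpha(a)b)=aA(b)$. Partial traces on spin chains are examples, and so are the operators given by conditional expectations onto $\alpha(\B)$ for injective $\alpha$. Partitions of unity make sense in $\B$, hence so does $t$-entropy. What is lost is the method: there are no orbits, no Radon--Nikodym derivatives to which Birkhoff's theorem applies, and no common refinements of partitions.

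In this article we show that $t$-entropy nevertheless governs every transfer operator on every unital $C^*$-algebra. For invariant states we prove (Theorems~\ref{t-one} and~\ref{t-vp}) that
\[
 \tau(\mu)=-D(\mu\Vert\mu\circ A),\qquad \ln r(A)=\max_\mu\tau(\mu),
\]
and we identify the Fenchel--Legendre dual of $\tau$ on all self-adjoint potentials. The main result is Theorem~\ref{t-smb}. Call $g\in\B$ a \emph{test} if $0\le g\le1$, and let $\mu$ be \emph{ergodic}, that is, an extreme invariant state.
\begin{itemize}
\item If $R>\tau(\mu)$, there are tests $G_n$ with $\|A^nG_n\|\le e^{nR}$ that converge to $1$ almost uniformly. For separable $\B$ they can be chosen independently of $\mu$.
\item If $R<\tau(\mu)$, any tests $g_n$ with $\mu[A^ng_n]\le e^{nR}$ converge to $0$ almost uniformly.
\end{itemize}
Almost uniform convergence is the usual noncommutative form of convergence almost everywhere. For the one-sided shift over a finite alphabet, with $A$ the summation over preimages, $A^n$ sends the indicator of a set of words of length $n$ to the number of these words. In that case the two statements are the Shannon--McMillan--Breiman theorem in its typical-set form.

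The closest earlier results concern systems with a local structure. For lattices of finite-dimensional spins, the Shannon--McMillan theorem is due to Bjelakovi\'c, Kr\"uger, Siegmund-Schultze and Szko\l a \cite{BKSS}, who also gave a finitary version of Breiman's theorem \cite{BKSS2}. Its extensions to product reference states and to universal tests are in \cite{BS,Sanov,KY}. Neshveyev and St\o rmer \cite{NS} treated traces on asymptotically abelian systems with locality, and Ogata \cite{Ogata} treated a class of AF systems. In general von Neumann algebras, Stein's lemma and the equipartition property are known for tensor powers of a state \cite{FGR,Gao,BGR} and under additional hypotheses on R\'enyi divergences \cite{JOPS}. Noncommutative variational principles with other entropy terms, or with Lyapunov exponents, are known for special classes of algebras \cite{NS2,KP,KL}.

Our proofs use no local structure. Section~\ref{s-1} shows that the sup-sums principle of \cite{BL} survives in a $C^*$-algebra with a logarithmic error. Together with Petz's chain rule this gives the results of Section~\ref{s-2}. Section~\ref{s-3} expresses almost uniform convergence through sup-sums in the commutant. In Section~\ref{s-4} typical tests are built from time-ordered exponentials, and Section~\ref{s-5} contains the main theorem.

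\section{Sup-sums principle for Araki divergence}\label{s-1}

Throughout, $\B$ is a unital $C^*$-algebra and $|x|^2=x^*x$. Functionals are positive unless otherwise stated and carry the weak$^*$ topology. We write $\psi[b]$ for the value of $\psi$ at $b$, and $\psi T$ for the composition $\psi\circ T$.

Let $D(\psi\Vert\nu)\in(-\infty,+\infty]$ be Araki's relative entropy. For commutative $\B$ it is the Kullback--Leibler divergence. We use the following standard properties \cite[Chapter~5]{OP}.

\smallskip
(D1) $D$ is jointly convex, positively homogeneous and lower semicontinuous. It decreases in the second argument and does not increase when both arguments are composed with a unital completely positive map. Moreover, $D(\psi\Vert\psi)=0$ and $D(\psi\Vert t\nu)=D(\psi\Vert\nu)-\psi[1]\ln t$.

\smallskip
(D2) (Kosaki's formula \cite{Kosaki}.) For a state $\mu$,
\begin{equation}\label{e-kos}
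 D(\mu\Vert\nu)=\sup\bigg\{\ln k-\int_{1/k}^\infty\Big(\mu\big[|1-x(t)|^2\big]+\frac{\nu[x(t)x(t)^*]}{t}\Big)\frac{dt}{t}\bigg\},
\end{equation}
where $k\in\mathbb N$ and $x\colon(1/k,\infty)\to\B$ runs over step functions with finitely many values.

\smallskip
(D3) (Donald's identity.) If $\psi=\sum_i\psi_i$ is a finite sum, then
\[
 \sum\nolimits_iD(\psi_i\Vert\nu)=D(\psi\Vert\nu)+\sum\nolimits_iD(\psi_i\Vert\psi).
\]

(D4) (Petz's chain rule.) If $E$ is a conditional expectation of $\B$ onto a unital $C^*$-subalgebra $\mathcal C$ and $\sigma$ is a functional on $\mathcal C$, then
\[
 D(\psi\Vert\sigma E)=D(\psi\Vert\psi E)+D(\psi|_{\mathcal C}\Vert\sigma).
\]

Property (D4) is often stated for faithful normal expectations, and the general case reduces to this one. Indeed, the support $q\in\B^{**}$ of $E$ commutes with $\mathcal C^{**}$, and $x\mapsto E(x)q$ is a faithful normal expectation of $q\B^{**}q$ onto $\mathcal C^{**}q\cong\mathcal C^{**}$. If $\psi[1-q]>0$, both sides of (D4) are infinite. Otherwise $\psi$, $\psi E$ and $\sigma E$ are all supported by $q$.

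Restriction to commutative subalgebras gives, for every positive invertible $x$,
\begin{equation}\label{e-dv}
 D(\psi\Vert\nu)\ge\psi[\ln x]+\psi[1]-\nu[x],\qquad
 D(\psi\Vert\nu)\ge\psi[1]\ln\frac{\psi[1]}{\nu[1]}.
\end{equation}

A \emph{partition of unity} is a finite family $G$ of positive elements with sum $1$. For a state $\mu$ put
\begin{gather*}
 \rho(\mu,\nu):=\sup_G\sum_{g\in G}\mu[g]\ln\frac{\mu[g]}{\nu[g]},\\
 \Lambda(\mu,\nu):=\sup_x\big(\mu[\ln x]+1-\nu[x]\big)=\sup_x\big(\mu[\ln x]-\ln\nu[x]\big).
\end{gather*}
Here summands with $\mu[g]=0$ vanish, $x$ runs over positive invertible elements, and the last equality follows by rescaling $x$. For matrices both quantities equal the measured relative entropy, which in general is smaller than $D$ \cite{BFT}. Hiai and Petz \cite{HP} showed that the difference is of lower order on tensor powers. Since we have no tensor powers, we need the following auxiliary estimate. Put
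\[
 \Phi(t):=t-\ln(1+t)-5,\qquad \Phi(+\infty):=+\infty .
\]
This function increases on $[0,+\infty]$.

\begin{theorem}\label{t-sup}
If\/ $\mu$ is a state and\/ $\nu[1]\le1$, then
\[
 \Phi\big(D(\mu\Vert\nu)\big)\le\Lambda(\mu,\nu)\le\rho(\mu,\nu)\le D(\mu\Vert\nu).
\]
\end{theorem}

The next lemma lets us combine tests that do not commute. It will often be used together with the formula
\begin{equation}\label{e-log}
 \ln(1+Y)=\int_0^\infty Y(e^u+Y)^{-1}\,du,\qquad Y\ge0 .
\end{equation}

\begin{lemma}\label{l-res}
Let\/ $t>0$, $x\in\B$, and let\/ $g$ be a test.

\textup{a)} If\/ $Y\ge txx^*$, then\/ $Y(1+Y)^{-1}\ge1-|1-x|^2-1/t$.

\textup{b)} If\/ $Y\ge tg$, then\/ $Y(1+Y)^{-1}\ge g-1/t$.
\end{lemma}

We turn to the proofs.

\prf{Lemma \ref{l-res}} The function $Y(1+Y)^{-1}=1-(1+Y)^{-1}$ is operator monotone, so we may assume that $Y=txx^*$ or $Y=tg$. Then b) is a scalar inequality. For a), represent $\B$ faithfully and let $V(\xi_1,\xi_2)=\xi_1+t^{1/2}x\xi_2$. Then $VV^*=1+Y$, and every vector $\xi$ equals $V\zeta$ with $\zeta=((1-x)\xi,\,t^{-1/2}\xi)$. As $V^*(VV^*)^{-1}V$ is a projection,
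\[
 \big\langle(1+Y)^{-1}\xi,\xi\big\rangle\le\|\zeta\|^2=\|(1-x)\xi\|^2+\|\xi\|^2/t.\qed
\]

\prf{Theorem \ref{t-sup}} A partition of unity defines a unital completely positive map $\mathbb C^k\to\B$, so $\rho\le D$. The commutative sup-sums principle \cite{BL}, applied in the algebra generated by $x$, and \eqref{e-dv} give $\Lambda\le\rho$.

It remains to prove the first inequality. Write $D=D(\mu\Vert\nu)$. The case $D=0$ is trivial. Let $0<D<\infty$. Choose $k$ and $x(t)$ for which the expression in \eqref{e-kos} exceeds $D-1/4$, and set
\[
 Y:=\int_{1/k}^\infty x(t)x(t)^*\,\frac{dt}{t^2}.
\]
Using the same $k$ and $x(t)$ for the pair $(\mu,\nu/2)$, we get $D-1/4+\nu[Y]/2\le D+\ln2$. Hence $\nu[1+Y]\le3$.

Extend $x(t)$ by zero to $(0,1/k]$, and for $j=0,1,\dots$ put
\[
 x_j:=\int_j^{j+1}x(e^{-u})\,du,\qquad a_j:=1-\mu\big[|1-x_j|^2\big].
\]
Only finitely many $a_j$ are nonzero. The maps $x\mapsto xx^*$ and $x\mapsto x^*x$ are convex, so
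\[
 e^jx_jx_j^*\le Y,\qquad
 \sum_ja_j\ge\ln k-\int_{1/k}^1\mu\big[|1-x(t)|^2\big]\frac{dt}t\ge D-\frac14 .
\]
By Lemma \ref{l-res}, the function $f(u):=\mu[Y(e^u+Y)^{-1}]$ satisfies $a_j-e^{u-j}\le f(u)\le1$ for all $j$ and all real $u$.

Let $\theta=1/(1+D)$ and $b=1+\ln(1+D)$. Divide $[-b,\infty)$ into consecutive intervals $I_0,I_1,\dots$ of length $1-\theta$. The integral of $e^{u-j}$ over $I_j$ is at most $\theta e^{-\theta(j+1)}$, and these numbers sum to at most $1$. So \eqref{e-log} gives
\[
 \mu[\ln(1+Y)]\ge\int_{-b}^\infty f\,du-b\ge(1-\theta)\Big(D-\frac14\Big)-1-b\ge D-\ln(1+D)-\frac{13}4 .
\]
Subtracting $\ln\nu[1+Y]\le\ln3$, we obtain $\Lambda(\mu,\nu)\ge\Phi(D)$.

If $D=\infty$, put $\nu_\eps=(1-\eps)\nu+\eps\mu$. The numbers $D(\mu\Vert\nu_\eps)$ are finite and tend to infinity as $\eps\to0$, by (D1). Since $\Lambda(\mu,\nu)\ge\Lambda(\mu,\nu_\eps)+\ln(1-\eps)$, we get $\Lambda(\mu,\nu)=\infty$. \qed

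\section{Variational principle for noncommutative\\ \emph{t}-entropy}\label{s-2}

From now on $\alpha$ is a unital $*$-endomorphism of $\B$, and $M_\alpha$ is the nonempty compact convex set of states with $\mu\alpha=\mu$. A \emph{transfer operator} is a positive linear map $A\colon\B\to\B$ such that $A(\alpha(a)b)=aA(b)$. Taking adjoints and iterating, we get
\begin{equation}\label{e-hom}
 A^n\big(\alpha^n(a)\,b\,\alpha^n(a')\big)=a\,A^n(b)\,a'.
\end{equation}
In particular $A1$ is central. By positivity $\|A^n\|=\|A^n1\|$.

The first definition is the two-step definition of $t$-entropy from \cite{BL}, read in $\B$.

\begin{definition}
For $\mu\in M_\alpha$ put
\[
 \tau_n(\mu):=\inf_G\sum_{g\in G}\mu[g]\ln\frac{\mu[A^ng]}{\mu[g]},\qquad
 \tau(\mu):=\inf_n\frac{\tau_n(\mu)}n .
\]
\end{definition}

The commutative spectral potential is the growth rate of $\|A^ne^{S_n\varphi}\|$, where $S_n\varphi=\sum_{k<n}\alpha^k(\varphi)$. The exponential is not operator monotone, so we take the monotone envelope of this expression.

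\begin{definition}
For self-adjoint $\varphi\in\B$ put
\[
 \lambda_n(\varphi):=\inf\big\{\ln\|A^ne^h\|\ :\ h=h^*\in\B,\ h\ge S_n\varphi\big\}.
\]
\end{definition}

\begin{theorem}\label{t-one}
For every\/ $\mu\in M_\alpha$,
\[
 \tau(\mu)=\lim_{n\to\infty}\frac{\tau_n(\mu)}n=-D(\mu\Vert\mu A).
\]
The function\/ $\tau\colon M_\alpha\to[-\infty,+\infty)$ is affine and upper semicontinuous.
\end{theorem}

\begin{theorem}\label{t-vp} \textup{(variational principle)}
For every self-adjoint\/ $\varphi\in\B$ the limit\/ $\lambda(\varphi):=\lim_n\lambda_n(\varphi)/n$ exists in\/ $[-\infty,+\infty)$, and
\[
 \lambda(\varphi)=\max_{\mu\in M_\alpha}\big(\mu[\varphi]+\tau(\mu)\big),\qquad
 \tau(\mu)=\inf_\varphi\big(\lambda(\varphi)-\mu[\varphi]\big)\quad(\mu\in M_\alpha).
\]
The maximum is attained at an ergodic state. In particular,
\begin{equation}\label{e-r}
 \ln r(A)=-\min_{\mu\in M_\alpha}D(\mu\Vert\mu A).
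\end{equation}
\end{theorem}

\begin{remark}
If $\varphi$ is central, then $A_\varphi=A(e^\varphi\,\cdot\,)$ is a transfer operator, and $D(\mu\Vert\mu A_\varphi)=D(\mu\Vert\mu A)-\mu[\varphi]$. Hence $\lambda(\varphi)=\ln r(A_\varphi)$, and Theorem~\ref{t-vp} contains the variational principle of \cite[Theorem~5.6]{ABL}.

For general $\varphi$ we do not claim that $e^{\lambda(\varphi)}$ is the spectral radius of a weighted operator, and the envelope cannot be omitted. Let $\B=M_d^{\otimes\mathbb N}$ with the shift, let $A$ average the first factor with an invertible density matrix $w$, and let $\varphi$ lie in the first factor. Then $\frac1n\ln\|A^ne^{S_n\varphi}\|=\ln\operatorname{Tr}we^\varphi$. Restriction to the first factor gives $\mu[\varphi]+\tau(\mu)\le\ln\operatorname{Tr}e^{\ln w+\varphi}$. By the Golden--Thompson inequality this is strictly smaller unless $w$ and $\varphi$ commute.
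\end{remark}

Multiplying $A$ by $t>0$ adds $\ln t$ to $\tau_n/n$, $\lambda_n/n$ and $-D(\mu\Vert\mu A)$. Therefore \emph{in all lemmas and proofs below we assume that\/ $\|A\|\le1$.} Put
\[
 d(\psi):=D(\psi\Vert\psi\alpha A),\qquad d_n(\psi):=\sum_{k<n}d(\psi\alpha^k).
\]
The function $d$ is nonnegative, convex and lower semicontinuous, by (D1) and \eqref{e-dv}. The proofs rest on two lemmas.

\begin{lemma}\label{l-chain}
For all functionals\/ $\psi,\sigma$ one has\/ $D(\psi\Vert\sigma A^n)=d_n(\psi)+D(\psi\alpha^n\Vert\sigma)$.
\end{lemma}

\begin{lemma}\label{l-adm}
For every state\/ $\nu$,
\[
 \sup\big\{\nu[h]\ :\ h=h^*,\ A^ne^h\le1\big\}\ge\Phi\big(d_n(\nu)\big).
\]
\end{lemma}

\prf{Lemma \ref{l-chain}} By induction it suffices to take $n=1$. Embed $\B$ into $\B\oplus\B$ by $\iota(b)=(\alpha(b),b)$, and put $\tilde A(x,y)=Ax+(1-A1)y$. This map is positive and unital, and $\tilde A\iota$ is the identity. So $\iota\tilde A$ is a conditional expectation onto $\iota(\B)$. Apply (D4) to the functionals $\psi\oplus0$ and $\sigma\iota^{-1}$, and note that $D(\psi\oplus0\Vert\nu_1\oplus\nu_2)=D(\psi\Vert\nu_1)$. \qed

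\prf{Lemma \ref{l-adm}} Let $r<\Phi(d_n(\nu))$. For a state $\sigma$ and a positive invertible $x$ put
\[
 L(\sigma,x):=\nu[\ln x]+1-\sigma[A^nx].
\]
Lemma \ref{l-chain} gives $D(\nu\Vert\sigma A^n)\ge d_n(\nu)$. By Theorem~\ref{t-sup}, $\sup_xL(\sigma,x)\ge\Phi(d_n(\nu))$ for every $\sigma$. The function $L$ is concave in $x$, and it is continuous and affine in $\sigma$ on a compact convex set. The minimax theorem therefore provides a single $x$ with $\nu[\ln x]+1-t>r$, where $t=\|A^nx\|$. The element $h=\ln x+1-t$ satisfies $\nu[h]>r$ and $A^ne^h\le te^{1-t}\le1$. \qed

\prf{Theorem \ref{t-one}} Let $s=d(\mu)=D(\mu\Vert\mu A)$. By Lemma~\ref{l-chain}, $D(\mu\Vert\mu A^n)=ns$. Since $\tau_n(\mu)=-\rho(\mu,\mu A^n)$, Theorem~\ref{t-sup} gives
\[
 -ns\le\tau_n(\mu)\le-\Phi(ns).
\]
This proves the formula, and semicontinuity follows from (D1).

Let $\mu=\sum p_i\mu_i$ be a finite convex combination in $M_\alpha$ with $p_i>0$. By (D3) and homogeneity,
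\[
 \sum p_iD(\mu_i\Vert\mu A)=d(\mu)+\sum p_iD(\mu_i\Vert\mu).
\]
Here $D(\mu_i\Vert\mu)<\infty$, and $D(\mu_i\Vert\mu A)=d(\mu_i)+D(\mu_i\Vert\mu)$ by Lemma~\ref{l-chain}. So $d(\mu)=\sum p_id(\mu_i)$. \qed

\prf{Theorem \ref{t-vp}} If $\mu\in M_\alpha$ and $h\ge S_n\varphi$, then the inequality $\Lambda\le D$ gives
\[
 \ln\|A^ne^h\|\ge\ln\mu[A^ne^h]\ge\mu[h]-D(\mu\Vert\mu A^n)\ge n\big(\mu[\varphi]+\tau(\mu)\big).
\]
Thus $\lambda_n(\varphi)/n\ge\mu[\varphi]+\tau(\mu)$.

Conversely, let $r$ be a real number such that $\lambda_n(\varphi)>nr$ for infinitely many $n$. For such $n$ the element $S_n\varphi-nr$ lies outside the set
\[
 \mathcal K_n:=\big\{f=f^*\ :\ f\le\ln x\ \text{ for some invertible } x\ge0 \text{ with } A^nx\le1\big\}.
\]
This set is convex, because the logarithm is operator concave, and it contains all $f\le0$. Hence it can be separated from $S_n\varphi-nr$ by a nonzero functional, which is necessarily positive. Normalize it to a state $\nu_n$. By Lemma~\ref{l-adm},
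\[
 \nu_n[S_n\varphi]-nr\ge\Phi\big(d_n(\nu_n)\big).
\]
Put $\bar\nu_n=\frac1n\sum_{k<n}\nu_n\alpha^k$. For $0<\eps<1$ we have $\Phi(t)\ge(1-\eps)t-C_\eps$, so the convexity of $d$ yields
\[
 r\le\bar\nu_n[\varphi]-(1-\eps)\,d(\bar\nu_n)+C_\eps/n .
\]
Any cluster point $\mu$ of the states $\bar\nu_n$ is invariant, and $r\le\mu[\varphi]-(1-\eps)d(\mu)$ for every $\eps$. Hence $r\le\mu[\varphi]+\tau(\mu)$.

This proves that $\lambda(\varphi)$ exists and equals $\sup_\mu(\mu[\varphi]+\tau(\mu))$. By Theorem~\ref{t-one} the maximizers form a nonempty closed face of $M_\alpha$, so one of them is ergodic. The dual formula is the Fenchel--Moreau theorem. Finally, $h\ge0$ implies $e^h\ge1$, so $\lambda_n(0)=\ln\|A^n\|$, which gives \eqref{e-r}. \qed

\section{Sup-sums and almost uniform convergence}\label{s-3}

Fix $\mu\in M_\alpha$ and let $\B$ act on the GNS space of $\mu$, with cyclic vector $\Omega$. Let $\M$ be the von Neumann algebra generated by this action. As usual, $x_n\to x$ \emph{$\mu$-almost uniformly} if for every $\eps>0$ there is a projection $e\in\M$ with $\langle e\Omega,\Omega\rangle>1-\eps$ and $\|(x_n-x)e\|\to0$.

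The vector $\Omega$ is separating for the commutant $\M'$. For $y\in\M'$ put $\psi_y[b]=\langle yb\Omega,\Omega\rangle$. This formula identifies $\{y\in\M':0\le y\le1\}$, in the weak operator topology, with the compact set $[0,\mu]=\{\psi:0\le\psi\le\mu\}$. It also extends each $\psi\in[0,\mu]$ to $\M$.

The rule $Ub\Omega=\alpha(b)\Omega$ defines an isometry with $Ub=\alpha(b)U$. For $y\in\M'$ we have $U^*yU\in\M'$ and $\psi_y\alpha=\psi_{U^*yU}$. If $\mu$ is ergodic, then
\begin{equation}\label{e-erg}
 y=y^*\in\M',\quad \psi_y\alpha=\psi_y\quad\Longrightarrow\quad y\ \text{is a scalar}.
\end{equation}
Indeed, we may assume that $0\le y\le1$, and then $\mu=\psi_y+\psi_{1-y}$ is a sum of invariant functionals.

An \emph{observable} is a hermitian normal functional on $\M'$, regarded as a function on $[0,\mu]$. Observables are continuous and additive. Every self-adjoint $b\in\B$ gives the observable $\psi\mapsto\psi[b]$. If $f$ is an observable, so is $\psi\mapsto f(\psi\alpha)$.

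\begin{definition}
For a sequence of observables $r_n$ and a finite set $J\subset\mathbb N$ put
\[
 \Sigma_J(r):=\sup\Big\{\sum_{n\in J}r_n(\psi_n)\ :\ \psi_n\ge0,\ \sum_{n\in J}\psi_n\le\mu\Big\},\qquad
 \ls{r_n}:=\lim_{N\to\infty}\ \sup_{J\subset[N,\infty)}\Sigma_J(r).
\]
\end{definition}

For a bounded sequence of nonnegative functions, $\ls{r_n}=\int\limsup r_n\,d\mu$. In general $\ls{\cdot}$ is monotone, subadditive and positively homogeneous. It is also immediate that for nonnegative $\eps_n,\delta_n$ with $\sum\delta_n<\infty$,
\begin{equation}\label{e-bc}
 r_n(\psi)\le\eps_n\psi[1]+\delta_n\ \text{ on }[0,\mu]\quad\Longrightarrow\quad\ls{r_n}\le\limsup\eps_n .
\end{equation}

The next three lemmas adapt to this language the arguments behind the noncommutative individual ergodic theorems of Lance, Yeadon and K\"ummerer \cite{Lance,Yeadon,Kum}.

\begin{lemma}\label{l-au}
If\/ $g_n$ are tests and\/ $\ls{g_n}=0$, then\/ $\mu[g_n]\to0$ and\/ $g_n\to0$ $\mu$-almost uniformly.
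\end{lemma}

\begin{lemma}\label{l-max}
Let\/ $g_n$ be tests, let\/ $f$ and\/ $r_n$ be observables, and let\/ $p,l_n\in\mathbb N$. Suppose that for all large\/ $n$ and all\/ $\psi\in[0,\mu]$,
\[
 \psi[g_n]\le\frac1{l_n}\sum_{k<l_n}f(\psi\alpha^{kp})+r_n(\psi).
\]
Then\/ $\ls{g_n}\le6\big(\max f+\ls{r_n}\big)^{1/2}$, where the maximum is taken over\/ $[0,\mu]$.
\end{lemma}

\begin{lemma}\label{l-cob}
Let\/ $\mu$ be ergodic, $I$ an observable and\/ $\eps>0$. Then there are\/ $b=b^*\in\B$ and an observable\/ $f$ with\/ $|f|\le\eps$ on\/ $[0,\mu]$ such that
\[
 I(\psi)=I(\mu)\,\psi[1]+\psi[b-\alpha(b)]+f(\psi).
\]
\end{lemma}

\prf{Lemma \ref{l-au}} One-point sets $J$ give $\mu[g_n]\to0$.

For self-adjoint $x_n\in\B$, $n\in J$, put $Q(x)=\inf\{\mu[z]:z\in\B,\ z\ge x_n\text{ for all }n\in J\}$. This is a finite sublinear functional. Any real linear functional $(\psi_n)$ dominated by $Q$ satisfies $\psi_n\ge0$ and $\sum\psi_n=\mu$. Hence $Q(x)\le\Sigma_J(x)$ by the Hahn--Banach theorem.

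Choose $N_1<N_2<\dots$ such that $\Sigma_J(g)<4^{-j}\eps$ for $J\subset[N_j,\infty)$. Put $w_n=2^j$ for $N_j\le n<N_{j+1}$. Then $\Sigma_J(wg)<\eps$ for $J=\{N_1,\dots,K\}$. So there is $z_K$ with $\mu[z_K]<\eps$ and $z_K\ge w_ng_n$ for $n\in J$. The spectral projection $e_K\in\M$ of $z_K$ for $[0,1]$ satisfies
\[
 \mu[1-e_K]<\eps,\qquad \|g_n^{1/2}e_K\|\le w_n^{-1/2}\quad(N_1\le n\le K).
\]
Let $a$ be a weak cluster point of the $e_K$, and let $e$ be its spectral projection for $[1/2,1]$. Then $\mu[1-e]\le2\mu[1-a]\le2\eps$, and $\|g_ne\|\le2\|g_n^{1/2}a\|\le2w_n^{-1/2}\to0$. \qed

\prf{Lemma \ref{l-max}} Fix $\gamma>0$ and a finite set $J$ of large indices. Put $T=\alpha^p$, $K=\max_{n\in J}l_n$ and $f_\gamma(\psi)=f(\psi)-\gamma\psi[1]$. Let $(\psi_1,\dots,\psi_K)$ maximize
\[
 \sum_{j=1}^K\ \sum_{k<j}f_\gamma(\psi_jT^k)\qquad\text{subject to}\quad \psi_j\ge0,\quad\sum\psi_j\le\mu .
\]
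The family $(\psi_2T,\dots,\psi_KT,0)$ satisfies the same constraints, and its value is smaller by exactly $f_\gamma(\sum\psi_j)$. So this number is nonnegative, and $\gamma\sum\psi_j[1]\le\max f$. Let $\chi_1=\mu-\sum\psi_j$. Any $\psi\le\chi_1$ can be added to any $\psi_j$, so maximality gives
\[
 \frac1j\sum_{k<j}f(\psi T^k)\le\gamma\psi[1]\qquad(\psi\le\chi_1,\ j\le K).
\]

Next let $(\psi_n')_{n\in J}$ maximize $\sum_n(r_n(\psi'_n)-\gamma\psi'_n[1])$ subject to $\sum\psi_n'\le\chi_1$, and put $\chi=\chi_1-\sum\psi_n'$. The maximum is nonnegative, so $\gamma\sum\psi'_n[1]\le\Sigma_J(r)$. As before, $r_n(\psi)\le\gamma\psi[1]$ for $\psi\le\chi$. With $\kappa=\max f+\Sigma_J(r)$ we have obtained
\[
 \chi[1]\ge1-\kappa/\gamma,\qquad \psi[g_n]\le2\gamma\psi[1]\quad(\psi\le\chi,\ n\in J).
\]

Write $\chi=\psi_y$, and let $e\in\M$ be the projection onto the closure of $\M'y^{1/2}\Omega$. For $z\in\M'$ the vector functional of $zy^{1/2}\Omega$ is dominated by $\|z\|^2\chi$. Hence $eg_ne\le2\gamma$. Also $\mu[e]\ge\chi[e]=\chi[1]$. Since
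\[
 g_n\le2eg_ne+2(1-e)g_n(1-e)\le4\gamma+2(1-e),
\]
we get $\Sigma_J(g)\le4\gamma+2\kappa/\gamma$. The infimum over $\gamma$ is at most $6\sqrt\kappa$. \qed

\prf{Lemma \ref{l-cob}} The dual of the real Banach space of observables is the self-adjoint part of $\M'$. If $y$ annihilates all observables $b-\alpha(b)$, then $y$ is a scalar by \eqref{e-erg}. So it annihilates the observable $\psi\mapsto I(\psi)-I(\mu)\psi[1]$ as well. Now apply the Hahn--Banach theorem. \qed

\section{Construction of typical tests}\label{s-4}

Consider the seminorms
\[
 \|x\|_n:=\|A^n(xx^*)\|^{1/2}=\sup_\sigma\,\sigma[A^n(xx^*)]^{1/2},
\]
where $\sigma$ runs over all states. From \eqref{e-hom} and $\|A\|\le1$ we get
\begin{equation}\label{e-semi}
 \|x\|_{n+1}\le\|x\|_n\le\|x\|,\qquad
 \|\alpha(x)\|_{n+1}\le\|x\|_n,\qquad
 \|\alpha^n(b)x\|_n\le\|b\|\,\|x\|_n .
\end{equation}

Let $h=h^*\in\B$ and $m\in\mathbb N$. Let $F(u)=\int\hat F(t)e^{itu}\,dt$ be a smooth compactly supported function on $\mathbb R$. Define
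\begin{equation}\label{e-X}
 W_l(z):=\alpha^{(l-1)m}(e^{zh})\cdots\alpha^m(e^{zh})\,e^{zh},\qquad
 X_l:=\int_{\mathbb R}\hat F(t)\,W_l(it/l)\,dt .
\end{equation}
If the factors commute, $X_l$ is the function $F$ of the Birkhoff average $\frac1l\sum_{j<l}\alpha^{jm}(h)$. In general it is a time-ordered version of this function. The ordering makes a Chernoff bound possible. The passage between the lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=1/2$ in its proof is borrowed from the theory of multivariate trace inequalities \cite{SBT}.

\begin{lemma}\label{l-cher}
If\/ $A^me^h\le1$ and\/ $\operatorname{supp}F\subset[a,\infty)$, then\/ $\|X_l\|_{lm}^2\le C_Fe^{-la}$ for all\/ $l$, where\/ $C_F$ depends only on\/ $F$.
\end{lemma}

We apply this lemma twice. The first application produces one good test.

\begin{lemma}\label{l-one}
Let\/ $\mu$ be ergodic, $0<c<-\tau(\mu)\le+\infty$ and\/ $\eps>0$. Then there are arbitrarily large\/ $p$ and tests\/ $g$ such that\/ $\|A^pg\|<e^{-pc}$ and\/ $\mu[1-g]<\eps$.
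\end{lemma}

The second application turns one test into a sequence. Its conclusion is an operator inequality and involves no state.

\begin{lemma}\label{l-many}
Let\/ $0<c<c'$. There is a constant\/ $C=C(c,c')$ with the following property. If\/ $p(c'-c)\ge3\ln2$ and\/ $g$ is a test with\/ $\|A^pg\|\le e^{-pc'}$, then there are\/ $x_n\in\B$ such that, for all large\/ $n$,
\[
 \|x_n\|_n^2\le n^{-2}e^{-nc},\qquad
 |1-x_n|^2\le\frac Cl\sum_{j<l}\alpha^{jp}(1-g),\quad l=\lfloor n/p\rfloor .
\]
\end{lemma}

\prf{Lemma \ref{l-cher}} We have $W_l(z)=\alpha^m(W_{l-1}(z))e^{zh}$. For $\operatorname{Re}z=1/2$, identity \eqref{e-hom} gives
\[
 A^m(W_lW_l^*)=W_{l-1}A^m(e^h)W_{l-1}^*\le W_{l-1}W_{l-1}^* .
\]
By induction $\|W_l(z)\|_{lm}\le1$ on this line.

The function $\hat F(\zeta)=\frac1{2\pi}\int F(u)e^{-i\zeta u}\,du$ is entire. Two integrations by parts give
\[
 |\hat F(t-iv)|\le\frac{C_0e^{-va}}{1+t^2},\qquad v\ge0,
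\]
with $C_0$ depending only on $F$. The function $W_l$ is entire and bounded on vertical strips. So we may shift the contour in \eqref{e-X}:
\[
 X_l=\int_{\mathbb R}\hat F(t-il/2)\,W_l(1/2+it/l)\,dt .
\]
It follows that $\|X_l\|_{lm}\le\pi C_0e^{-la/2}$. \qed

\prf{Lemma \ref{l-one}} Let $s=-\tau(\mu)$ and $c<c'<s$. Choose $m$ with $\Phi(ms)>mc'$. By Lemma~\ref{l-adm} there is $h$ with $A^me^h\le1$ and $\mu[h]>mc'$. Take $F\ge0$ supported in $[mc',\infty)$ and positive on $(mc',\|h\|]$, and define $X_l$ by \eqref{e-X}.

Let $P$ be the projection onto the fixed space of $U^m$, and let $Z=PhP$ act on this space. We claim that for each real $t$,
\begin{equation}\label{e-zeno}
 W_l(it/l)\Omega\to e^{itZ}\Omega\qquad(l\to\infty).
\end{equation}
This is a limit of quantum Zeno type, cf.\ \cite{FLP}. If $P\xi=\xi$, then $\alpha^{jm}(b)\xi=U^{jm}b\xi$ for all $b\in\B$. By the mean ergodic theorem,
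\[
 \delta_K:=\sup_\xi\Big\|\frac1K\sum_{j<K}U^{jm}h\xi-Z\xi\Big\|\to0,
\]
where $\xi$ runs over the compact set $\{e^{iuZ}\Omega:|u|\le|t|\}$. Fix $K$. For such $\xi$ and any $q\ge0$, expansion to first order gives
\begin{align*}
 \big\|\alpha^{qKm}\big(W_K(it/l)\big)\xi-e^{itKZ/l}\xi\big\|
 &=\big\|W_K(it/l)\xi-e^{itKZ/l}\xi\big\|\\
 &\le|t|\delta_KK/l+O(K^2/l^2).
\end{align*}
Split $W_l(it/l)$ into $\lfloor l/K\rfloor$ such blocks and fewer than $K$ remaining factors. All factors are unitary, so the errors add up to at most $|t|\delta_K+O(K/l)$. Letting $l\to\infty$ and then $K\to\infty$ proves \eqref{e-zeno}.

By dominated convergence $X_l\Omega\to F(Z)\Omega$. Since $\langle Z\Omega,\Omega\rangle=\mu[h]>mc'$, we have $\langle F(Z)\Omega,\Omega\rangle>0$. Hence the vector
\[
 \eta:=\sum_{r<m}U^rF(Z)\Omega
\]
is fixed by $U$ and satisfies $\langle\eta,\Omega\rangle>0$.

We show that $\eta$ is cyclic. Let $y\in\M'$ be the projection onto the closure of $\B\eta$. This subspace is $U$-invariant, so $U^*yU\ge y$. The positive element $U^*yU-y$ of $\M'$ has zero expectation in the separating vector $\Omega$, so it vanishes. Since $y\ne0$, \eqref{e-erg} gives $y=1$.

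Given $0<\delta<1$, choose $b\in\B$ with $\|b\eta-\Omega\|<\delta$, and put
\[
 p:=(l+1)m,\qquad x:=\alpha^p(b)\sum_{r<m}\alpha^r(X_l).
\]
As $l\to\infty$ we have $x\Omega=U^pb\eta+o(1)$, so $\|(1-x)\Omega\|<\delta$ for large $l$. By \eqref{e-semi} and Lemma~\ref{l-cher},
\[
 \|x\|_p^2\le m^2\|b\|^2C_Fe^{-lmc'}=o(e^{-pc}).
\]
Put $g=xx^*(\delta+xx^*)^{-1}$. Then $g\le xx^*/\delta$, so $\|A^pg\|<e^{-pc}$ for large $l$. Lemma~\ref{l-res} gives $\mu[1-g]\le\delta^2+\delta$, which is less than $\eps$ for small $\delta$. \qed

\prf{Lemma \ref{l-many}} Put $\delta=(c'-c)/3$, $a=pc'-\ln2$ and $h=a-pc'(1-g)$. By convexity of the exponential, $e^h\le(1+e^{pc'}g)/2$. Hence $A^pe^h\le1$.

Fix a smooth function $F_0$ supported in $[-1,1]$ with $F_0(0)=1$. The function $F(u)=F_0((u-a)/(p\delta))$ is supported in $[p(c+\delta),\infty)$. Define $X_l$ by \eqref{e-X} with $m=p$. Put $x_n=X_l$ with $l=\lfloor n/p\rfloor$ for $n\ge p$, and $x_n=0$ for $n<p$. Lemma~\ref{l-cher} gives $\|x_n\|_n^2\le C_Fe^{-lp(c+\delta)}$, which implies the first assertion.

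A change of variable gives
\[
 X_l=\int\hat F_0(t)\,u_{l-1}(t)\cdots u_0(t)\,dt,\qquad
 u_j(t)=\exp\Big(-\frac{itc'}{\delta l}\,\alpha^{jp}(1-g)\Big).
\]
For unitaries, $\|(1-u_{l-1}\cdots u_0)\xi\|\le\sum_j\|(1-u_j)\xi\|$. For self-adjoint $v$ we have $\|(1-e^{iv})\xi\|\le\|v\xi\|$. Since $\int\hat F_0=1$, every vector $\xi$ of a faithful representation satisfies
\[
 \|(1-X_l)\xi\|\le\frac{c'}\delta\int|t\hat F_0(t)|\,dt\cdot\frac1l\sum_{j<l}\|\alpha^{jp}(1-g)\xi\|.
\]
Square this inequality, and use the Cauchy--Schwarz inequality and $(1-g)^2\le1-g$. This gives the second assertion. \qed

\section{Shannon--McMillan--Breiman theorem\\ for \emph{t}-entropy}\label{s-5}

We can now state the main result. In the theorem and its corollaries $A$ need not be normalized, and $\tau(\mu)=-\infty$ is allowed.

\begin{theorem}\label{t-smb}
Let\/ $A$ be a transfer operator for a unital endomorphism\/ $\alpha$ of a unital\/ $C^*$-algebra\/ $\B$, and let\/ $R\in\mathbb R$.

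\textup{a)} If\/ $\mu$ is ergodic and\/ $\tau(\mu)<R$, there are tests\/ $G_n\in\B$ such that\/ $\|A^nG_n\|\le e^{nR}$ for all\/ $n$ and\/ $\ls{1-G_n}=0$. In particular\/ $G_n\to1$ $\mu$-almost uniformly.

\textup{b)} If\/ $\mu$ is ergodic and\/ $\tau(\mu)>R$, then any tests\/ $g_n\in\B$ with\/ $\mu[A^ng_n]\le e^{nR}$ for all large\/ $n$ satisfy\/ $\ls{g_n}=0$. In particular\/ $g_n\to0$ $\mu$-almost uniformly.

\textup{c)} If\/ $\B$ is separable, there is one sequence of tests with\/ $\|A^nG_n\|\le e^{nR}$ such that, for every ergodic\/ $\mu$,
\[
 G_n\to\begin{cases}1,&\text{if }\ \tau(\mu)<R,\\ 0,&\text{if }\ \tau(\mu)>R,\end{cases}
 \qquad\mu\text{-almost uniformly.}
\]
\end{theorem}

The first consequence is a form of Stein's lemma. It describes $t$-entropy without partitions and without divergences.

\begin{corollary}\label{c-stein}
For every ergodic\/ $\mu$ and every\/ $\eps\in(0,1)$,
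\[
 \tau(\mu)=\lim_{n\to\infty}\frac1n\ln\inf\big\{\|A^ng\|\ :\ 0\le g\le1,\ \mu[g]\ge1-\eps\big\}.
\]
The same holds with\/ $\mu[A^ng]$ in place of\/ $\|A^ng\|$.
\end{corollary}

If $\B$ is separable, then by Choquet's theorem every $\mu\in M_\alpha$ is the barycentre of a probability measure $\mathsf P$ on the ergodic states. In general $M_\alpha$ is not a simplex and $\mathsf P$ is not unique.

\begin{corollary}\label{c-nonerg}
Let\/ $\B$ be separable and let\/ $\mu$, $\mathsf P$ be as above. If\/ $\mathsf P\{\tau=R\}=0$, then
\[
 \lim_{n\to\infty}\sup\big\{\mu[g]\ :\ 0\le g\le1,\ \|A^ng\|\le e^{nR}\big\}=\mathsf P\{\tau<R\}.
\]
In particular, the distribution of\/ $\tau$ is the same for all ergodic decompositions of\/ $\mu$.
\end{corollary}

For part b) we need a replacement for the information function. In general it is not an element of $\B$, but it exists as an observable.

\begin{lemma}\label{l-inf}
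Let\/ $\mu\in M_\alpha$ and\/ $s=-\tau(\mu)<\infty$. Then
\[
 I(\psi):=D(\psi\Vert\mu A)-D(\psi\Vert\mu),\qquad\psi\in[0,\mu],
\]
is an observable with\/ $I(\mu)=s$, and\/ $D(\psi\Vert\mu A^n)\le\sum_{k<n}I(\psi\alpha^k)$.
\end{lemma}

\prf{Lemma \ref{l-inf}} For $\psi\le\mu$ we have $\psi[1]\ln\psi[1]\le D(\psi\Vert\mu)\le0$. Identity (D3), applied to $\mu=\psi+(\mu-\psi)$ and $\nu=\mu A$, shows that $I$ is finite. Subtracting (D3) for $\nu=\mu$ from (D3) for $\nu=\mu A$ shows that $I$ is additive. Consequently,
\[
 \psi[1]\ln\psi[1]\le I(\psi)=s-I(\mu-\psi)\le s-D(\mu-\psi\Vert\mu A).
\]
Thus $I$ is bounded, and it extends to a bounded hermitian functional on $\M'$. The same inequalities and the lower semicontinuity of $D$ show that $I(\psi)\to0$ as $\psi[1]\to0$. So the extension is completely additive on projections, and therefore normal.

By Lemma \ref{l-chain}, $d(\psi)=I(\psi)+D(\psi\Vert\mu)-D(\psi\alpha\Vert\mu)$. Sum this along the orbit of $\psi$ and use the same lemma again:
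\[
 D(\psi\Vert\mu A^n)=\sum_{k<n}I(\psi\alpha^k)+D(\psi\Vert\mu).
\]
The last term is nonpositive. \qed

\prf{Theorem \ref{t-smb}} After rescaling $A$ and shifting $R$ we may assume that $\|A\|\le1$. Then $\tau\le0$.

\smallskip
a) If $R\ge0$, take $G_n=1$. Otherwise let $c=-R>0$. Call a triple $(c',p,g)$ \emph{admissible} if $c'>c$, $p(c'-c)\ge3\ln2$, and $g$ is a test with $\|A^pg\|<e^{-pc'}$.

Take any countable family of admissible triples $(c_i',p_i,g^{(i)})$, and let $x_{n,i}$ be the elements given by Lemma~\ref{l-many}. Put
\[
 Y_n:=n\sum_ix_{n,i}\,x_{n,i}^*,\qquad G_n:=Y_n(1+Y_n)^{-1},
\]
where the sum is over those $i\le n$ for which $\|x_{n,i}\|_n^2\le n^{-2}e^{-nc}$. Since $G_n\le Y_n$, we have $\|A^nG_n\|\le e^{-nc}$ for all $n$.

Each fixed $i$ occurs in the sum for all large $n$. For these $n$, Lemma~\ref{l-res} gives $1-G_n\le|1-x_{n,i}|^2+1/n$. By Lemmas~\ref{l-many} and~\ref{l-max}, for every $\mu\in M_\alpha$,
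\begin{equation}\label{e-inf}
 \ls{1-G_n}\le6\,\inf_i\big(C(c,c_i')\,\mu[1-g^{(i)}]\big)^{1/2}.
\end{equation}

Now let $\mu$ be ergodic with $\tau(\mu)<R$, and fix a rational $c'\in(c,-\tau(\mu))$. Lemma~\ref{l-one} provides admissible triples $(c',p_i,g^{(i)})$ with $\mu[1-g^{(i)}]\to0$. For this family the right side of \eqref{e-inf} is zero. Lemma~\ref{l-au} gives the almost uniform convergence.

\smallskip
b) As in \cite{BKSS}, the converse will be deduced from the direct statement and the value of the mean information. Let $s=-\tau(\mu)<\infty$ and $R=-s-\delta$, where $\delta>0$. Fix $\eps>0$ and put $c=\max(s-\eps,0)$. There are tests $G_n$ with $\|A^nG_n\|\le e^{-nc}$ and $\ls{1-G_n}=0$: use a) if $c>0$, and take $G_n=1$ if $c=0$. Set
\[
 Y_n:=e^{nc}G_n+e^{n(s+\delta)}g_n .
\]
For large $n$ we have $\mu[A^n(1+Y_n)]\le3$. By Lemma~\ref{l-res},
\[
 Y_n(e^u+Y_n)^{-1}\ge G_n-e^{u-nc},\qquad
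 Y_n(e^u+Y_n)^{-1}\ge g_n-e^{u-n(s+\delta)}.
\]
Integrate the first inequality over $[0,nc]$ and the second over $[ns,n(s+\delta)]$. By \eqref{e-log},
\[
 \ln(1+Y_n)\ge nc\,G_n+n\delta\,g_n-2 .
\]
Now apply Lemma \ref{l-inf} and \eqref{e-dv} with $x=(1+Y_n)/n$. For all $\psi\in[0,\mu]$,
\[
 \sum_{k<n}I(\psi\alpha^k)\ge D(\psi\Vert\mu A^n)\ge nc\,\psi[G_n]+n\delta\,\psi[g_n]-(2+\ln n)\psi[1]-\frac3n .
\]

Decompose $I$ by Lemma \ref{l-cob}. The sum on the left becomes
\[
 ns\,\psi[1]+\psi[b-\alpha^n(b)]+\sum_{k<n}f(\psi\alpha^k),\qquad|f|\le\eps .
\]
Therefore the observables $r_n(\psi):=\delta\psi[g_n]-\frac1n\sum_{k<n}f(\psi\alpha^k)$ satisfy, for large $n$,
\[
 r_n(\psi)\le c\,\psi[1-G_n]+\Big(\eps+\frac{2\|b\|+2+\ln n}n\Big)\psi[1]+\frac3{n^2}.
\]
By subadditivity and \eqref{e-bc}, $\ls{r_n}\le\eps$. Lemma~\ref{l-max}, applied to $f/\delta$ and $r_n/\delta$, gives $\ls{g_n}\le6(2\eps/\delta)^{1/2}$. Since $\eps$ is arbitrary, $\ls{g_n}=0$, and Lemma~\ref{l-au} applies.

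\smallskip
c) If $R\ge0$, take $G_n=1$ again. Otherwise fix a countable norm-dense set of tests. In the construction of a), use all admissible triples with rational $c'$ and with $g$ in this set. The inequalities in Lemma~\ref{l-one} are strict, so they survive small perturbations of $g$. Hence the right side of \eqref{e-inf} vanishes for every ergodic $\mu$ with $\tau(\mu)<R$. States with $\tau(\mu)>R$ are covered by b). \qed

\prf{Corollary \ref{c-stein}} By part a), the upper limit is at most $\tau(\mu)$ in both versions. Suppose that for some $R<\tau(\mu)$ and infinitely many $n$ there are tests with $\mu[g_n]\ge1-\eps$ and $\mu[A^ng_n]\le e^{nR}$. Put $g_n=0$ for the other $n$. Part b) gives $\mu[g_n]\to0$, a contradiction. \qed

\prf{Corollary \ref{c-nonerg}} For the tests of part c), dominated convergence gives $\mu[G_n]=\int\nu[G_n]\,d\mathsf P(\nu)\to\mathsf P\{\tau<R\}$. For arbitrary tests with $\|A^ng_n\|\le e^{nR}$, part b) gives in the same way $\limsup\mu[g_n]\le\mathsf P\{\tau\le R\}$. \qed

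\begin{remark}
Let $\mathcal C$ and $\mathcal D$ be unital $C^*$-algebras, $\sigma$ a functional on $\mathcal C$, and $\beta$ an automorphism of $\mathcal D$. On the minimal tensor product $\B=\mathcal C^{\otimes\mathbb N}\otimes\mathcal D$ put
\[
 \alpha(a\otimes v)=(1\otimes a)\otimes\beta(v),\qquad
 A\big((a_0\otimes a)\otimes v\big)=\sigma[a_0]\,a\otimes\beta^{-1}(v).
\]
Theorem \ref{t-smb} is then an almost uniform equipartition theorem for an ergodic quantum source with arbitrary spins and arbitrary stationary side information $\mathcal D$.

For $\mathcal C=M_d$ and $\sigma=\operatorname{Tr}$, the number $\tau(\mu)$ is the conditional entropy of the first spin given all the rest. When $\mathcal D=\mathbb C$ it is the mean entropy of \cite{BKSS}. The typical projections of \cite{BKSS} are localized in the first $n$ spins, whereas Theorem~\ref{t-smb} asserts no localization. When every spin is maximally entangled with its own partner in $\mathcal D=M_d^{\otimes\mathbb Z}$, one gets $\tau(\mu)=-\ln d$. A negative value is impossible for summation over the preimages of a classical shift.
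\end{remark}

\begin{remark}
If $\alpha$ is injective and $E$ is any conditional expectation onto $\alpha(\B)$, then $A=\alpha^{-1}E$ is a transfer operator. So all the results apply to injective group endomorphisms acting on reduced group $C^*$-algebras, to the canonical endomorphisms of Cuntz algebras, and to unital endomorphisms of factors of any type that are injective and admit an expectation onto their range, of finite or infinite index.
\end{remark}

\end{document}
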